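# Regret-Minimizing Double Oracle without a Last Window

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret-minimizing double oracle (RMDO) restarts a regret minimizer whenever a best response enlarges the restricted game. Its analysis assumes that this happens finitely often. We ask which frequency functions $m(j)$ remain correct when it happens infinitely often, as it can in continuous games. With CFR or CFR+, exploitability tends to zero in every run if and only if $m(j)/j\to\infty$. The online, periodic and adaptive variants can therefore all fail. Keeping repeated best responses in the population removes this threshold: every $m(j)\to\infty$ then gives convergence in the mean. With this change, period one is fictitious play and exact solving is classical double oracle. Both converge, but no period between them does. For every period $c\ge2$, we construct a game in which all best responses are unique and an action that beats every other action by a fixed margin is never found. The margin does not depend on $c$.

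## 1. Introduction

Double oracle (DO) methods solve a zero-sum game through a growing sequence of restricted games (McMahan et al., 2003). They are attractive when actions are continuous, because each restricted game is finite. Adam et al. (2021) proved convergence in continuous games when restricted games are solved exactly. Assos et al. (2023) bounded the number of rounds of variants that solve them to a prescribed accuracy. At the other extreme, fictitious play does no solving at all, and it also converges in continuous games (Robinson, 1951; Danskin, 1981). Lanctot et al. (2017) presented these two extremes as instances of one scheme.

Practical methods lie between them. Building on extensive-form DO (McAleer et al., 2021) and online DO (Dinh et al., 2022), Tang et al. (2023) introduced RMDO, which computes best responses every $m(j)$ iterations of regret minimization in the $j$-th restricted game. Their Periodic Double Oracle (PDO) takes $m$ constant. They suggest it for continuous games because its complexity bound is linear in the number $k$ of restricted games. Later work tunes $m$ (Tang et al., 2024) or changes the restart (Wang et al., 2026), with bounds that still grow with the number of expansions. The lower bounds of Zhang and Sandholm (2024) concern slow convergence in finite games. None of these results says whether RMDO converges when $k=\infty$.

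This paper answers that question. We first find the exact growth of $m$ that RMDO requires. We then show that counting repeated best responses allows arbitrarily slow growth, although the usual regret bound for the restricted games is then vacuous. Finally, we show that constant periods $c\ge2$ fail with or without counting, and that even an exact solution of the resulting restricted games is highly exploitable.

## 2. Preliminaries

### 2.1 Two-Player Zero-Sum Continuous Games

We study extensive-form games in which each player moves once. Player $i$ has a finite set $S_i$ of **infosets**, and $S$ is their disjoint union. Chance draws one infoset for each player, with marginal probabilities $p(s)>0$, so $\sum_{s\in S}p(s)=2$. Each player sees only its own infoset $s$ and chooses an action from a compact metric space $A(s)$. Payoffs are zero-sum and continuous, with range $\Delta$. We call this a **continuous game**. With one infoset per player it is the usual normal-form model.

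Let $v^\pi(s,a)$ be the **counterfactual value** of action $a$ under the profile $\pi$. It equals $p(s)$ times the expected payoff of $a$ given $s$. A **best response (BR)** maximizes it at every infoset. The **exploitability** is
$$e(\pi)=\sum_{s\in S}\max_{a\in A(s)}v^\pi(s,a).$$

The **covering number** $N(\delta)$ is the least $N$ such that each $A(s)$ splits into at most $N$ cells, within which a change of action changes every payoff by at most $\delta$. It is finite for all $\delta>0$.

The **dummy version** of a finite game replaces every action $a$ by a continuum $\{a\}\times[0,1]$ of identical copies. It is the continuous analogue of the duplicated-action poker game of McAleer et al. (2021).

### 2.2 Regret Minimization Algorithms

Given a finite list $\Pi(s)$ of actions at each infoset, define
$$r^t(s,a)=v^{\pi^t}(s,a)-\sum_{b\in\Pi(s)}\pi^t(s,b)\,v^{\pi^t}(s,b).$$
Starting from $R^0=0$, CFR sets $R^t=R^{t-1}+r^t$ (Zinkevich et al., 2007), and CFR+ sets $R^t=[R^{t-1}+r^t]^+$ (Tammelin et al., 2015). In both, $\pi^{t+1}(s,\cdot)$ is proportional to $[R^t(s,\cdot)]^+$ on $\Pi(s)$, and is uniform if that vector is zero. The players update simultaneously.

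After $T$ iterations the average strategy is $\tilde\pi=\sum_t w_t\pi^t$, where $w_t=1/T$ for CFR and $w_t=2t/(T(T+1))$ for CFR+. Unless stated otherwise, our results hold for both algorithms. Put $\bar r=\sum_t w_tr^t$, which is defined for every action of the full game. The following facts are standard.

**Lemma 2.1.** *The BRs to $\tilde\pi$ are the maximizers of $\bar r(s,\cdot)$, and*
$$e(\tilde\pi)=\sum_{s\in S}\max_{a\in A(s)}\bar r(s,a),\qquad
\sum_{a\in\Pi(s)}\big([\bar r(s,a)]^+\big)^2\le\frac{4p(s)^2\Delta^2|\Pi(s)|}{T}.$$

The proof is in Appendix A.1.

### 2.3 Double Oracle Methods

RMDO takes a **frequency function** $m$ with positive integer values and a nonempty finite initial **population** at each infoset. Tang et al. (2023) initialize with a BR to the uniform strategy.

> **Algorithm 1: RMDO.** In window $j=1,2,\dots$:
> 1. Start the regret minimizer afresh on the current population.
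> 2. Run $m(j)$ iterations.
> 3. **Check:** compute a BR to the average strategy of this window.
> 4. If it contains actions outside the population, add them and close the window. Otherwise return to step 2.

We count iterations from the start of each window. A **run** is an execution with any initial population and any choice among tied BRs. Let $e_j$ be the exploitability at the check that closes window $j$. If a window never closes, Lemma 2.1 shows that exploitability at its checks tends to zero, and we set $e_j=0$ from that window on.

## 3. Regret-Minimizing Double Oracle with Infinitely Many Windows

### 3.1 Populations as Sets

By compactness, late BRs nearly duplicate earlier ones. They still cause resets, and they dilute the other members of the population. The next theorem determines the cost of this dilution.

**Theorem 3.1.**

*(a) In every run on every continuous game,*
$$e_j\le4\Delta\sqrt{j/m(j)}+o(1)\qquad(j\to\infty).$$

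*(b) There is an absolute constant $\gamma>0$ with the following property. For every $C\ge1$ there is a continuous game with 14 infosets per player in which, for every $m$, some run satisfies*
$$e_j\ge\gamma\Delta/\sqrt C\qquad\text{whenever } j\ge6\text{ and }m(j)\le Cj.$$
*The run starts from a BR to the uniform strategy and closes every window at its first check.*

The proof is in Appendices A.2 and A.3. The game in (b) has two halves that take turns. One half collects copies of actions that it already has. In the other, the copies collected earlier play rock-paper-scissors, and their regrets drown out the single copy of a better action.

The two parts together give an exact criterion.

**Corollary 3.2.** *RMDO has $e_j\to0$ in every run on every continuous game if and only if $m(j)/j\to\infty$. It has $\liminf e_j=0$ in every such run if and only if $m(j)/j$ is unbounded.*

### 3.2 Populations with Repetitions

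When the oracle returns an action already in the population, Algorithm 1 discards that information. Define **counting RMDO** by replacing step 4 with:

> Append the BR to the population at every infoset, even if it is already present, and close the window.

Populations are now lists, as in Lanctot et al. (2017). Repetitions need only a counter: an action listed $n$ times is played with probability proportional to $n[R]^+$, or to $n$ when no regret is positive. The proof of Theorem 3.1(a) applies unchanged, but much more is true.

**Theorem 3.3.** *Consider counting RMDO with at most $J$ initial entries per infoset. If $m(j)\ge\mu$ for $J<j\le2J$, then for every $\delta>0$,*
$$\frac1J\sum_{j=J+1}^{2J}e_j\le2\delta+\frac{2\Delta N(\delta)}{J}+14\Delta\sqrt{\frac{N(\delta)}{\mu}}.$$

The proof is in Appendix A.4. It uses the idea behind quantile regret (Chaudhuri et al., 2009): an action with many near-copies has small regret. An action with large regret must therefore be rare, and each time the oracle returns it, it becomes less rare.

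Summing the bound over dyadic blocks and using convexity of $e$ gives the following.

**Corollary 3.4.** *If $m(j)\to\infty$, however slowly, counting RMDO satisfies $J^{-1}\sum_{j\le J}e_j\to0$. The mean of its first $J$ window averages also has exploitability tending to zero.*

## 4. Schemes of Frequency Function

We now apply these results to the frequency functions in use. Table 1 summarizes the outcome.

**Table 1.** Convergence in continuous games. "Fails" means that some run has $\liminf e_j>0$.

| Frequency function | RMDO | Counting RMDO |
|---|---|---|
| $m=1$ | fails | converges |
| $m=c\ge2$ | fails | fails |
| $m(j)\to\infty$, $m(j)=O(j)$ | fails | converges in the mean |
| $m(j)/j\to\infty$ | converges | converges |

### 4.1 Online Double Oracle

The online variant of Tang et al. (2023) has $m=1$, so it fails by Corollary 3.2. Its counting version responds to the empirical distribution of past BRs, which makes it fictitious play.

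**Proposition 4.1.** *Counting RMDO with $m=1$ has $e_j\to0$ in every run.*

This is essentially Danskin's theorem. Appendix A.5 gives a short proof that allows arbitrary initial populations.

### 4.2 Adaptive Double Oracle

Tang et al. (2024) optimize their complexity bound by taking $m(j)=\lceil\sqrt{|A_j|}\,|S|/\epsilon\rceil$. Here $|A_j|$ is the largest population size at an infoset and $\epsilon$ is the target accuracy. In the run of Theorem 3.1(b) we have $|A_j|=j$, so $m(j)\le j$ eventually. Under counting, $|A_j|\ge j$ in every run, so $m(j)\to\infty$.

**Corollary 4.2.** *There is one continuous game in which, for every $\epsilon>0$, this scheme has a run with $\liminf e_j\ge\gamma\Delta$. Its counting version converges in the mean in every continuous game.*

### 4.3 Periodic Double Oracle

Counting PDO with period $c$ interpolates between fictitious play and DO. One might expect it to converge for every $c$, or at least to have worst-case limiting error that vanishes as $c$ grows. Neither holds.

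**Theorem 4.3.** *For every $c\ge2$ there are a symmetric continuous game, with two infosets per player and payoffs in $[-4,4]$, and a finite initial population on which PDO with period $c$ behaves as follows.*

1. *Every BR is unique and new at every infoset. In particular, PDO and counting PDO have the same run.*
2. *An action $\star$, available at both infosets, wins $1/4$ against every other action and is never added.*

*Consequently, every profile of every restricted game has exploitability at least $1/2$.*

The proof is in Appendix A.6. Regret matching is scale invariant, so its first update amplifies a vanishing imbalance in the population. The construction uses that imbalance to select a column of an orthogonal sign matrix. The learner then keeps playing that column, which one rare class of actions exploits. Adding a member of that class selects the next column.

Failure at a fixed period also occurs for a learner that depends smoothly on its input.

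**Proposition 4.4.** *Let $c\ge5$, and replace CFR by multiplicative weights with any constant positive step size and uniform averaging. On a suitable multiple of rock-paper-scissors, every symmetric run of counting PDO has $\liminf e_j>0$.*

The proof is in Appendix A.7.

In a fixed game, counting does make long periods useful. If the action sets are bounded subsets of $\mathbb R^d$ and payoffs are Lipschitz, then $N(\delta)=O(\delta^{-d})$. Theorem 3.3 bounds the limiting mean exploitability by $O(c^{-1/(d+2)})$. Without counting, the single game of Theorem 3.1(b) with $C=1$ has a constant error for every period.

## 5. Conclusion

Without a last window, RMDO needs a superlinear frequency function. Counting repeated best responses reduces the requirement to divergence. Among constant periods, only the counting version with period one converges in every game. These results do not conflict with the guarantees for finite games, where a last window always exists.

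Our positive results concern games with one move per player, and all results use simultaneous updates. Theorem 3.1(b) has the standard initialization but chooses among tied BRs. Theorem 4.3 has unique BRs but chooses the initial population. We have not removed both freedoms in one example, and we do not know whether the exponent $1/(d+2)$ is sharp.

## Appendix A. Proofs

All our examples are symmetric. The players have the same infosets, drawn independently and uniformly. They use the same populations and BRs, so their strategies coincide.

The phrase "$a$ wins $x$ from $b$" means that $x$ is added to the payoff $U(a,b)$ and subtracted from $U(b,a)$. Unspecified payoffs are zero. The **value** of $a$ is $\sum_bU(a,b)\pi(b)$, summed over actions at all of the opponent's infosets. It is $|S_1|^2$ times the counterfactual value, and this factor does not affect regret matching. Norms without a subscript are Euclidean.

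### A.1 Proof of Lemma 2.1

By linearity, $\bar r(s,a)$ and $v^{\tilde\pi}(s,a)$ differ by a term independent of $a$. These terms sum to zero over $s\in S$ because the game is zero-sum. This proves the first two assertions.

At each infoset, $r^t$ is orthogonal to $[R^{t-1}]^+$. Hence
$$\|[R^T]^+\|^2\le\sum_t\|r^t\|^2\le T|\Pi(s)|p(s)^2\Delta^2.$$
For CFR, $\bar r=R^T/T$ on the population. For CFR+,
$$\sum_t t\,r^t\le\sum_t t(R^t-R^{t-1})\le TR^T.$$
In both cases $\bar r\le2[R^T]^+/T$, which gives the inequality. ∎

### A.2 Proof of Theorem 3.1(a)

Assume that every window closes, since otherwise the claim is trivial. Fix $\delta>0$ and the corresponding cells. Only finitely many checks return an action from a cell that contains no member of the population. After these checks, Lemma 2.1 gives
$$\max_a\bar r(s,a)\le p(s)\Big(\delta+2\Delta\sqrt{(n_0+j)/m(j)}\Big),$$
where $n_0$ bounds the initial population sizes. Sum over $s$, note that $\sqrt{n_0+j}-\sqrt j\to0$, and let $\delta\to0$. ∎

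### A.3 Proof of Theorem 3.1(b)

Put $\eta=10^{-10}$ and $\theta=\sqrt{\eta/(9C)}$. We use the dummy version of the following finite game.

**The game.** Two of the infosets are a *bank*, with one action, and a *fuse*, with actions on and off. The others form two *modules*. Each module has a *trigger* with actions fire and wait, a *counter* with actions up and down, and four *tables* with actions $\mathsf R,\mathsf P,\mathsf S,\mathsf O,+,-$.

Let $U_0$ be the following antisymmetric matrix on the table actions. On $\mathsf R,\mathsf P,\mathsf S$ it is the rock-paper-scissors matrix $B$, with entries $0,\pm1$. Action $+$ wins $\theta$ from each of these three and loses $3\theta$ to $\mathsf O$. Action $-$ has the opposite payoffs. The payoffs of the game are:

- Between tables of one module, including a table and itself, the matrix is $U_0/4$.
- Within its module, fire loses 2 to $\mathsf R$ and wins 2 from $\mathsf S$ at each table. It wins 8 from up and loses 8 to down.
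- Against the tables and counter of each module, on has the opposite payoffs to that module's fire.
- Each fire wins 2 from on and loses 1 to the bank. On loses 33 to the bank.

Start with on, with fire and down in each module, and with $\mathsf R,\mathsf P,\mathsf S,\mathsf O$ at the four tables respectively. To make this a BR to the uniform strategy, give the fuse a third action that loses 1000 to each starting action, including the bank's. That action is never a BR and plays no further role.

The value of on is at most $32-33<0$, while off has value zero. Thus off enters at the first check. In every later window, on has probability $1/2$ in iteration 1 and zero afterwards.

**Sleeping and waking.** Call a module *balanced* if its table populations have equal sizes and together contain equally many copies of $\mathsf R,\mathsf P,\mathsf S,\mathsf O$, and equally many of $+$ and $-$. Uniform play at these tables gives every table action value zero under $U_0$. It also contributes zero to the value of fire.

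In window 1, fire and on cancel at the tables and counters, so all actions there are tied. Fire has value $-7$, so wait enters.

Consider a balanced module in a later window. In iteration 1, fire and on both have probability $1/2$. The tables and the counter therefore acquire no regret. Fire has value $8\beta$, where $\beta$ is the population share of up minus that of down. We use two cases.

- *Asleep:* the counter has one more down than up. Then $\beta<0$, and the trigger waits from iteration 2 on. All values at the tables and counter remain zero, so every action there is a BR.
- *Awake:* the two counts are equal. The trigger is still uniform in iteration 2, where fire has value $-1$. This iteration gives $(\mathsf R,\mathsf P,\mathsf S)$ the values $(1,0,-1)$ and gives down positive regret. Afterwards the counter plays down. Fire then has value at most $8-8-1$, so the trigger waits. Down is a BR for every window length.

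**The run.** Return a new copy of the bank's action at every check, so that every check closes a window.

Both modules are asleep in windows 2 to 5. At check 1, add $+$ to two tables of each module and $-$ to the other two. At check 2, add the opposite signs. At checks 3 to 5, add the three nontrivial cyclic shifts of $(\mathsf R,\mathsf P,\mathsf S,\mathsf O)$. The modules stay balanced, and every table now has one copy of each action. At check 5, also wake the first module by adding up.

Divide the remaining windows into groups of four. During a group, the sleeping module receives the four cyclic shifts as new copies. At the last check of the group, wake it with a new up, and put the other module to sleep with a new down. In all other cases, return a BR copy that is already in the population. The two cases above show that all these choices are BRs, whatever $m$ is.

In group $b=0,1,\dots$, each awake table has one copy of $+$, one of $-$, and $n=1+\lceil b/2\rceil$ copies of each other action. Its windows satisfy $j\le9+4b\le9n$. Hence $m(j)\le Cj$ implies
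$$\theta^2m(j)\le\eta n.\tag{1}$$

**An awake window.** Assume (1), and renumber so that iteration 3 is time $t=1$. The four tables play identically, so their expected value is zero by antisymmetry. Let $q_t\in\mathbb R^3$ be the positive parts of the regrets of $\mathsf R,\mathsf P,\mathsf S$ before time $t$. Let $o_t$ and $h_t$ be the regrets of $\mathsf O$ and $+$. Initially $q_1=(1,0,0)$ and $o_1=h_1=0$. We prove by induction that
$$o_t+h_t/n\le\|q_t\|_1/7.\tag{2}$$

Put $Z_t=\|q_t\|_1+o_t+h_t/n$ and $d_t=\theta h_t/(nZ_t)$. As long as $-$ is not played, the values of $(\mathsf R,\mathsf P,\mathsf S)$, of $\mathsf O$ and of $+$ are
$$Bq_t/Z_t-d_t\mathbf 1,\qquad 3d_t,\qquad\theta(\|q_t\|_1-3o_t)/Z_t.$$
Under (2), the last value lies in $[\theta/2,\theta]$. So $-$ remains unplayed, $0\le h_t\le\theta t$, and $0\le d_t\le\eta/Z_t$ by (1).

We need two facts. First, $\langle q_{t+1}-q_t,q_t\rangle\ge-d_t\|q_t\|_1\ge-\eta$, which gives
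$$\|q_{t+1}\|^2\ge\|q_t\|^2+\|q_{t+1}-q_t\|^2-2\eta.\tag{3}$$
This is a perturbed form of the known monotonicity of the regret norm (see Zhang et al., 2025).

Second, $\|Bq_t\|\ge\|q_t\|$. For $q\ge0$ we have $\|Bq\|^2=3\|q\|^2-\|q\|_1^2$, so the claim is equivalent to $\|q\|_1^2\le2\|Bq\|^2$. It holds whenever $q$ has a zero coordinate. For CFR this is always the case, because the three regrets sum to $-o_t$. For CFR+, an update with three positive results involves no clipping. Such an update does not increase $\|q\|_1$, and it multiplies $Bq$ by $I+B/Z_t$, which does not decrease norms. The claim is therefore preserved.

Now cut time into blocks. A block starting at time $t$ with $\rho=\|q_t\|\ge1$ has length $\ell=\lceil32\rho\rceil\le33\rho$. We claim that $q$ moves a distance of at least $\rho/10$ from $q_t$ within a complete block.

Suppose it does not. The vector $Bq_t$ has sum zero, so one of its entries is at least $\rho/\sqrt6$. Throughout the block this entry stays above $0.26\rho$, and $0.9\rho\le Z\le2.2\rho$. The corresponding regret therefore gains at least $0.1$ per step. It starts no lower than $-\|q_t\|_1-o_t\ge-2\rho$, so it ends at $1.2\rho$ or more. This contradicts $\|q\|\le1.1\rho$.

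By (3) and Cauchy–Schwarz, a complete block increases $\|q\|^2$ by at least
$$\rho^2/(100\ell)-2\eta\ell\ge10^{-6}\ell.$$
Every block thus starts with $\rho\ge1$ and $t\le10^6\rho^2$. At any time $u$ in the block, $u\le2\cdot10^6\rho^2$, and (3) gives $\|q_u\|^2\ge\rho^2/2$. Therefore
$$\|q_u\|\ge\frac{\sqrt u}{2000},\qquad o_u\le12000\,\eta\sqrt u,\qquad\frac{h_u}{n}\le\sqrt{\eta u}.$$
These estimates use (2) only at times before $u$, and they imply (2) at time $u$. This completes the induction.

**Exploitability.** Against the window average, every infoset has an action of nonnegative value. Wait and off have value zero, the bank never loses, and the pairs up/down and $+/-$ have opposite values.

If $m(j)\ge3$, the iterations from the third on have total weight at least $1/3$. So $+$ has value at least $\theta/6$ at each of the four awake tables. If $m(j)\le2$, the bank has value at least $33/6$. In either case,
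$$e_j\ge\frac{2}{14^2}\c\frac{4\theta}{6}=\frac{\theta}{147}.$$
The payoff range is bounded by an absolute constant, so the theorem follows. ∎

### A.4 Proof of Theorem 3.3

Fix an infoset $s$ and write $N=N(\delta)$. For $J<j\le2J$, let $\nu_j$ be the number of population entries in the cell of the BR returned in window $j$, before that BR is appended. The population has at most $3J$ entries.

There are at most $N$ windows with $\nu_j=0$, and in each of them $\max_a\bar r(s,a)\le p(s)\Delta$. Otherwise, all $\nu_j$ entries have $\bar r$ within $p(s)\delta$ of the maximum. Lemma 2.1 then gives
$$\max_a\bar r(s,a)\le p(s)\left(\delta+2\Delta\sqrt{\frac{3J}{\nu_j\mu}}\right).$$

Every visit to a cell raises its count. If cell $i$ is visited $n_i$ times in these $J$ windows, then
$$\sum_{j:\,\nu_j>0}\nu_j^{-1/2}\le\sum_i2\sqrt{n_i}\le2\sqrt{NJ}.$$
The mean contribution of $s$ is therefore at most $p(s)\big(\delta+\Delta N/J+4\Delta\sqrt{3N/\mu}\big)$. Sum over $s$ and use $8\sqrt3<14$. ∎

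### A.5 Proof of Proposition 4.1

We follow the continuous-time argument of Harris (1998) and Hofbauer and Sorin (2006). Let $u$ be player 1's expected payoff. On the compact space of pure profiles, put $f(a,b)=u(a_1,b_2)-u(b_1,a_2)$. This function is continuous and antisymmetric.

Let $b_j$ be the BR profile at check $j$, and put $G_j=\sum_{i\le j}f(\cdot,b_i)$. The initial population has weight $O(1/j)$. So $b_{j+1}$ maximizes $G_j$ up to $O(1)$, and $e_{j+1}=\max G_j/j+O(1/j)$.

By Arzelà–Ascoli, every sequence $J\to\infty$ has a subsequence along which $G_{\lfloor tJ\rfloor}(a)/J$ converges uniformly for $t\in[0,1]$. Call the limit $G(t,a)$ and put $\Phi(t)=\max_aG(t,a)$. Both are Lipschitz in $t$.

Each difference quotient of $G$ over $[t,t']$ equals $f(\cdot,\beta)$ for a probability measure $\beta$ supported on $O(t'-t)$-maximizers of $G(t,\cdot)$. These quotients are equicontinuous in $a$. Using a countable dense set of profiles, we see that for almost every $t$, the function $\Phi$ and all the functions $G(\cdot,a)$ are differentiable at $t$.

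At such a $t$, a weak limit as $t'\downarrow t$ gives $\partial_tG(t,\cdot)=f(\cdot,\beta)$, with $\beta$ supported on exact maximizers. Every maximizer $a$ satisfies $\partial_tG(t,a)=\Phi'(t)$, because $\Phi-G(\cdot,a)$ is minimized at $t$. Hence $\Phi'(t)=f(\beta,\beta)=0$. It follows that $\Phi(1)=\Phi(0)=0$, and so $e_j\to0$. ∎

### A.6 Proof of Theorem 4.3

**The game.** At each of two infosets, the actions are $\star$ and pairs $(v,\tau)$. Here $v$ is one of $M$ *classes* $v_1,\dots,v_M$, indexed cyclically, and $\tau\in[0,1]$ is a *tag*. Infoset 2 also has $L$ *junk* actions, with tag zero.

The action $\star$ wins $1/4$ from every other action and has no further payoffs. Among the remaining actions, for a small $\delta>0$:

- Every action at infoset 1 wins 1 from every junk action.
- An action with tag $\tau$ wins $2\delta\tau$ from every junk action and loses $\delta\tau^2/2$ to every action.

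If junk has total probability $y$, an action's own tag contributes
$$\delta(2\tau y-\tau^2)\tag{4}$$
to its value. The unique best tag is $\tau=y$. The remaining payoffs depend on $c$.

*Case $c=2$.* Take $M=3$. Class $v_{l+1}$ wins 3 from $v_l$, at every pair of infosets. At infoset 1, the classes $(v_1,v_2,v_3)$ additionally win $(2,-4,2)/L$ from every junk action.

*Case $c\ge3$.* Take an antisymmetric matrix $H$ of order $K+1$, with off-diagonal entries $\pm1$ and $H^2=-KI$. Such skew conference matrices exist in every order that is a power of two, by the classical doubling
$$H\mapsto\begin{pmatrix}H&H+I\\H-I&-H\end{pmatrix}$$
starting from $H=(0)$. The classes are the $M=2(K+1)$ signed unit vectors, in any order. The *core payoff* of class $v$ at infoset $s$ against class $v'$ at infoset $s'$ is
$$\Gamma_{ss'}\,v^\top Hv',\qquad\Gamma=\begin{pmatrix}1&-1\\-1&-3\end{pmatrix}.$$
If $z_s$ is the mean class vector played at infoset $s$, with junk counted as zero, the core value of $v$ is $\langle v,g_s\rangle$, where
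$$g_1=H(z_1-z_2),\qquad g_2=-H(z_1+3z_2).\tag{5}$$
In addition, class $-v_{l+1}$ at infoset 1 wins $\delta$ from $v_l$ at infoset 2 and loses $\delta$ to $v_{l+1}$ there. Finally, $-v_1$ at infoset 1 wins $\delta/L$ from every junk action.

We choose $K$ large, then $\delta$ small and $L$ large, and finally a large multiple $P_0$ of $M$. All payoffs lie in $[-4,4]$.

**The invariant.** Initially each infoset has $P_0/M$ members of every class, with distinct irrational tags in $(0,1/P_0)$. Infoset 2 also has all the junk actions.

Suppose that a window starts with $P=qM+i\ge P_0$ non-junk actions at each infoset, where $0\le i<M$. Suppose that classes $v_1,\dots,v_i$ have $q+1$ members each and the others have $q$. We show by induction that the unique BR at both infosets is
$$\left(v_{i+1},\ \frac{w_1L}{P+L}\right).\tag{6}$$
These tags are rational and strictly decreasing, so (6) proves both assertions of the theorem.

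**The first iteration.** By the induction hypothesis, the squared tags in the population sum to $O(L^2/P_0)$. In the first iteration $y\le L/P$. Since $|2\tau y-\tau^2|\le2\tau^2+y^2$, the terms (4) have total absolute value $O(L^2/P_0)$ over the population.

In both cases, the payoffs of a class against all classes of either infoset sum to zero. Only the $i$ surplus members and the junk therefore contribute. Up to errors whose absolute values sum to $O_{M,L}(1/P_0)$ over the population, the first regrets are as follows.

At infoset 2, junk has value $-1+O(1/L)$ and lowers the mean value. Every other action has regret $(L+O(M))/P$. So in iteration 2, this infoset plays no junk and is nearly uniform over classes.

At infoset 1, a member of class $v$ has regret $(F(v)-\bar F)/P$. Here $\bar F$ is the mean over classes of the following function $F$.

- For $c=2$, the vector $F$ is $(2,-4,2)$, $(2,2,-4)$ or $(-4,2,2)$ when $i=0,1,2$ respectively. Iteration 2 therefore puts probability nearly $1/2$ on each of $v_i$ and $v_{i+1}$.
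- For $c\ge3$, we have $z_1-z_2=O_{M,L}(P^{-2})$, so the core contributes only to the error. The count of $v_l$ minus the count of $v_{l+1}$ is $\mathbf 1[l=i]$ for $1\le l<M$. For $l=0$ it is $\mathbf 1[i=0]-1$, and the junk payoff supplies the missing 1. Hence $F(v)=\delta\,\mathbf 1[v=-v_{i+1}]$. Iteration 2 puts probability nearly one on $-v_{i+1}$.

Our order of choosing parameters makes these approximations arbitrarily accurate, uniformly in $P\ge P_0$. All non-junk values and regrets from iteration 1 also tend to zero uniformly.

**The remaining iterations.** Write $v=v_{i+1}$. We first study an ideal window. It has equal class sizes, no $\delta$ terms and no junk, and it starts iteration 2 with zero regrets and the limiting strategies just found.

For $c=2$, the values of $v_i,v_{i+1},v_{i+2}$ in iteration 2 are $-3/2,3/2,0$ at both infosets. Against the window average, $v$ has value $3w_2/2\ge3/4$, and every other class has value at most zero.

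For $c\ge3$, iteration 2 has $z_1=-v$ and $z_2=0$. By (5), $g_1=-Hv$ and $g_2=Hv$, and both expected values are zero. Divide the classes into four groups: $v$ alone, $-v$ alone, and the two groups of $K$ classes whose inner product with $Hv$ is $1$ or $-1$. At each infoset, one large group now has regret 1, and no other group has positive regret.

Regrets remain constant on each group. Indeed, the mean vectors have the form
$$z_s=\alpha_sHv/K+\beta_sv,\qquad\text{so that}\qquad Hz_s=-\alpha_sv+\beta_sHv,$$
where $\alpha_s$ and $\beta_s$ are differences of group probabilities. The update of the four group regrets depends on $K$ only through the relative size $1/K$ of the two singleton groups.

Set this parameter to zero. Then from iteration 3 on, $\alpha_1=-1$, $\alpha_2=1$ and $\beta_1=\beta_2=0$. To see this, note that these values give
$$g_1=g_2=2v$$
in (5), which leaves the regrets of the large groups unchanged.

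Put $W=\sum_{t\ge3}w_t$, so that $W\ge\max\{w_2,1/3\}$. Against the window average, $v$ has value $2W\ge2/3$, and every other class has value at most $w_2\le W$. The normalizing denominators in regret matching are positive along this trajectory. Since there are only $c$ iterations, these values are continuous at $1/K=0$. Fix $K$ large enough to change them, and the expected values in each iteration, by less than $1/100$.

In both cases, $v$ beats every other class by a positive margin. It also beats $\star$, whose value is $1/2$. The same continuity preserves these margins in the actual window once $\delta$, $1/L$ and $1/P_0$ are small enough, uniformly in $P$.

Finally, junk has value near $-1$ throughout, while the expected value at infoset 2 is near zero. So junk is not a BR and is played only in iteration 1. Its probability in the window average is exactly $w_1L/(P+L)$. Together with (4), this proves (6).

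Each player earns $1/4$ by playing $\star$ against any strategy of any restricted game. The exploitability is therefore at least $1/2$. ∎

### A.7 Proof of Proposition 4.4

Scale the payoffs so that the update is $x^{t+1}_a\propto x^t_a\exp(\lambda(Bx^t)_a)$ with $\lambda=\sqrt3\tan(2\pi/c)$. The starting point $x^1$ is the vector of population frequencies. Write $y=x^1-\mathbf 1/3$.

We first show that the window average is not an equilibrium when $y\ne0$. This is clear if $x^1$ omits an action. Otherwise, an equilibrium average would give $\sum_{t\le c}Bx^t=0$, and hence $x^{c+1}=x^1$. But each update changes $\sum_a\log x_a$ by
$$-3\log\sum_ax_ae^{\lambda(Bx)_a}.$$
By Jensen's inequality this is nonpositive, and it is negative unless $x$ is uniform. This is the outward drift described by Bailey and Piliouras (2018). By compactness, it now suffices to keep $y$ away from zero.

On the plane of vectors with sum zero, $B$ acts as multiplication by $\sqrt3\,\mathrm i$. The linearized update is $I+\lambda B/3$, and its $c$-th power is the scalar $\cos^{-c}(2\pi/c)>1$. Consequently,
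$$\sum_{t\le c}Bx^t=\kappa y+O(\|y\|^2)\qquad\text{for some }\kappa>0.$$
Every BR $b$ thus satisfies $y_b\ge\|y\|/\sqrt6-O(\|y\|^2)$. If the population has $P$ entries and $\|y\|$ is at most a sufficiently small $r>0$, appending $b$ gives
$$\|y'\|^2\ge\|y\|^2+\frac{2(y_b-\|y\|^2)}{P+1}\ge\|y\|^2+\frac{\|y\|}{2(P+1)}.$$
Also, $y'\ne0$ when $y=0$. Since the harmonic series diverges, $y$ leaves the ball of radius $r$ whenever it is inside. Its steps tend to zero, and its norm increases inside the ball. So $\|y\|\ge r/2$ in all sufficiently late windows. ∎
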